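# Matching clusters of clusters beyond trees: hardness at treewidth two and tight running times under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cazals, Mazauric and Tetley compare two clusterings through the $D$-family-matching problem, which asks for disjoint subgraphs of diameter at most $D$ and of largest total weight in a bipartite graph. They solve it in polynomial time on trees. We determine how far this result extends in terms of the treewidth $\tau$.

First, when $D$ is part of the input, the problem is NP-complete for treewidth two, even if all weights are one and deleting a single node leaves a tree. Second, for every fixed $\tau\ge2$, it can be solved on $n$ nodes in time $2^{O(D^{\tau-1})}n^{O(1)}$. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. Third, for every fixed $D\ge3$, it can be solved in time $2^{(\beta_D+o(1))^\tau}n^{O(1)}$, where $\beta_D=\lfloor (D+5)/4\rfloor$. Under ETH, no smaller base works for weighted graphs.

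**Key-words:** Comparison of clusterings, treewidth, NP-completeness, Exponential Time Hypothesis, dynamic programming

## 1 Introduction

### 1.1 Meta-clusters: trees, clubs and treewidth

**Comparing clusterings.** The intersection graph of two clusterings records how many items each cluster of the first shares with each cluster of the second. Cazals, Mazauric and Tetley [4] group its nodes into meta-clusters of diameter at most $D$, keeping as many items as possible inside meta-clusters. They prove NP-completeness for $D=2$. They also give algorithms that are polynomial in both $n$ and $D$ for forests and for graphs of maximum degree two. The journal version is [5].

**Clubs on graphs of small treewidth.** A set of nodes inducing a subgraph of diameter at most $s$ is called an $s$-club. With unit weights and $s=D$, family-matching is the bipartite case of *$s$-Club Cluster Edge Deletion*.

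Montecchiani, Ortali, Piselli and Tappini [12] solve the latter problem in time $2^{2^{O(\tau^2\log s)}}n$, and ask about its complexity in terms of $\tau$ alone. Gaikwad [9] proves W[1]-hardness for the parameter pathwidth and leaves the feedback vertex number open. His result still allows a polynomial algorithm for each fixed treewidth. Doubly exponential algorithms are also known for finding a largest 2-club [10] and for connected $r$-gather with a diameter bound [7].

**Distances across a separator.** Describing a node by its distances to a small separator is a standard device, both in algorithms [3, 7, 12] and in lower bounds for the diameter [1]. Foucaud et al. [8] prove doubly exponential lower bounds for metric problems in NP by encoding indices as an antichain over a separator of logarithmic size. We use both ideas.

### 1.2 Main contributions

**Rationale.** A single cluster that overlaps many others, such as a cluster of outliers, may suffice to create cycles in the intersection graph. It is therefore natural to ask whether the tree algorithm of [4] tolerates a few such clusters. When $D$ is unbounded, one is enough to make the problem NP-hard. The remaining question is the exact cost of treewidth, which we answer under ETH when either $\tau\ge2$ or $D\ge3$ is fixed (Table 1).

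**Table 1** Running times, up to factors $n^{O(1)}$. Here $\beta_D=\lfloor (D+5)/4\rfloor$, and $0<\varepsilon<1$ is any constant.

| Fixed parameter | Achievable | Impossible under ETH |
|---|---|---|
| $\tau=1$ | polynomial [4] | |
| $\tau\ge2$ | $2^{O(D^{\tau-1})}$ (Theorem 3) | $2^{o(D^{\tau-1})}$, with unit weights (Theorem 1) |
| $D\ge3$ | $2^{(\beta_D+\varepsilon)^\tau}$ (Theorem 4) | $2^{(\beta_D-\varepsilon)^\tau}$, with polynomial weights (Theorem 2) |

**Contributions.** Section 2 restates the problem in terms of sets of edges. Section 3 gives the two lower bounds, and settles the case of the feedback vertex number left open in [9]. Section 4 gives one algorithm that meets both lower bounds. Complete proofs are in Appendices B and C.

## 2 Comparison of clusterings: formalization by edge sets

An *intersection graph* is a bipartite graph $G=(V,E,w)$ with positive integer edge weights. Every such graph arises from two clusterings [4, Lemma 1]. We write $n=|V|$ and $L=D+1$. An arithmetic operation on weights counts as one step.

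**Definition 1** ($D$-family-matching problem [4])**.** *A $D$-family-matching is a family of disjoint nonempty sets of nodes, each inducing a subgraph of diameter at most $D$. Its score is the total weight of these subgraphs. The problem is to compute the largest score $\Phi_D(G)$.*

Call $J\subseteq E$ *feasible* if every connected component of $(V,J)$ has diameter at most $D$. The components of a feasible $J$ form a $D$-family-matching of score at least $w(J)$. Conversely, the edges counted by a $D$-family-matching form a feasible set. Hence
$$\Phi_D(G)=\max\{w(J): J\subseteq E\text{ feasible}\}.$$

Our reductions start from the independence number $\alpha(H)$ of a graph $H$ with $N$ edges. Computing it is NP-hard, and under ETH it cannot be done in time $2^{o(|V(H)|+N)}$ ([11]; see also [6, Chapter 14]). A node of degree at most one can always be taken greedily. We therefore assume that $H$ has minimum degree at least two, so that $|V(H)|\le N$.

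## 3 The family-matching problem is hard on graphs close to trees

### 3.1 Fixed treewidth

**Theorem 1.** *Fix $\tau\ge2$, and let $D$ be part of the input. Consider intersection graphs with unit weights that become trees when $\tau-1$ nodes are deleted, and so have treewidth at most $\tau$. On these graphs, the decision version of the $D$-family-matching problem is NP-complete. Under ETH, it cannot be solved in time $2^{o(D^{\tau-1})}n^{O(1)}$.*

The distances from a node to $\tau$ portals, with their sum prescribed, can take order $D^{\tau-1}$ values. The reduction gives each edge of $H$ its own pair of complementary values. The two nodes carrying this pair cannot both join the meta-cluster of the portals.

**Corollary 1.** *When $s$ is part of the input, $s$-Club Cluster Edge Deletion is NP-complete on planar bipartite graphs of treewidth two, feedback vertex number one and pathwidth at most five.*

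### 3.2 Fixed diameter

**Theorem 2.** *Fix $D\ge3$ and $0<\varepsilon<1$. Under ETH, the $D$-family-matching problem cannot be solved in time $2^{(\beta_D-\varepsilon)^\tau}n^{O(1)}$, where $\tau$ is the treewidth of the input. This holds even when the weights are bounded by a polynomial in $n$.*

In particular, a doubly exponential dependence on $\tau$ is needed for $D=3$ and $D=4$, two values used in the experiments of [4].

**Remark 1.** The $(k,D)$-family-matching problem of [4] prescribes the number $k$ of meta-clusters. Trying every $k$ gives $\Phi_D(G)$. Both ETH lower bounds thus apply to that problem when $k$ is part of the input.

## 4 Dynamic programming algorithms for bounded treewidth

**Theorem 3.** *Let $\tau\ge2$ and $D\ge1$. For an intersection graph $G$ of treewidth at most $\tau$, the value $\Phi_D(G)$ can be computed in time $2^{O(\tau(D+1)^{\tau-1})}n^{O(1)}$.*

**Theorem 4.** *Fix $D\ge3$ and $\varepsilon>0$. For an intersection graph $G$ of treewidth at most $\tau$, the value $\Phi_D(G)$ can be computed in time $O(2^{(\beta_D+\varepsilon)^\tau})\,n^{O(1)}$.*

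*Outline of the proofs.* At each separator, we guess the distances between its nodes in the final solution. We then classify partial solutions by the distance vectors that they forbid on the other side. Counting down-sets of a grid gives Theorem 3.

For Theorem 4, Ramsey's theorem splits most of a large set of separator nodes into equidistant blocks. Consider a block with common distance $2j$. The triangle inequality and parity leave $j+1$ values for each coordinate. On the other hand, only values between $j$ and $L-j$ need to be distinguished, and about $L/2-j+1$ of these have the right parity. The two bounds meet at $j=L/4$, which explains $\beta_D=\lfloor L/4\rfloor+1$.

## 5 Outlook

Unless P = NP, treewidth one is the only treewidth bound under which family-matching is polynomial in both $n$ and $D$. Subclasses of treewidth two, such as outerplanar graphs, may still be tractable. We also leave open the optimal dependence on $\tau$ for $D=2$, and whether Theorem 2 holds with unit weights.

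## A Appendix - Table of notations

| Notation | Meaning |
|---|---|
| $G=(V,E,w)$, $n$ | Intersection graph and its number of nodes |
| $D$, $L=D+1$ | Diameter bound and smallest forbidden distance |
| $r=\lfloor L/4\rfloor$, $\beta=\beta_D=r+1$ | Parameters of Theorems 2 and 4 |
| $\tau$ | Bound on the treewidth |
| $H$, $N$, $\alpha(H)$ | Source graph, its number of edges, its independence number |
| $d_u$ | Degree of $u$ in $H$ |

In both constructions below, every added path has its own new interior nodes.

## B Appendix - The family-matching problem is hard on graphs close to trees

### B.1 Fixed treewidth

Let $q=\lceil N^{1/(\tau-1)}\rceil$, $\lambda=(\tau-1)q$ and $M=\tau N+1$. An *incidence* of $H$ is a pair $f=(u,e)$, where $u$ is an end of the edge $e$. The two incidences of an edge are *partners*.

Assign distinct vectors of $\{2,4,\dots,2q\}^{\tau-1}$ to the edges of $H$. Append to each vector a last coordinate that makes its sum zero. Give the resulting vector to one incidence of the edge, and its negative to the other. Write $v^f$ for the vector of the incidence $f$, so that $|v^f_i|\le2\lambda$.

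For distinct incidences $f$ and $g$, the vector $v^f+v^g$ has even entries with sum zero. It vanishes exactly when $f$ and $g$ are partners. Therefore
$$\min_i\,(v^f_i+v^g_i)\le-2\quad\text{whenever $f\ne g$ are not partners.}\tag{1}$$

**Definition 2** (Construction for fixed treewidth)**.** *Set $D=100\lambda-1$. The graph $G$ has unit weights and consists of the following parts.*

- *There are portals $s_1,\dots,s_\tau$. For each $i<\tau$, there are $M$ paths of length $20\lambda$ from $s_i$ to $s_\tau$.*
- *For each $u\in V(H)$, there is a node $z_u$. It is joined to $s_\tau$ by one path of length $10\lambda$, and to $s_1$ by $d_u-2$ paths of length $20\lambda$.*
- *For each incidence $f=(u,e)$, there is a node $c_f$ with $\tau$ legs. One leg is a path of length $10\lambda+v^f_\tau$ to $z_u$. For each $i<\tau$, one leg is a path of length $20\lambda+v^f_i$ to $s_i$.*
- *Each $c_f$ carries $M$ pendant paths of length $30\lambda$, called whiskers.*

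All these paths have even length, so $G$ is bipartite. Deleting $s_1,\dots,s_{\tau-1}$ leaves a tree. For each $i\le\tau$, the node $c_f$ has a *direct route* to $s_i$ of length $20\lambda+v^f_i$. For $i=\tau$, this route passes through $z_u$.

**Lemma 1.** *If $f$ and $g$ are partners, then $\operatorname{dist}_G(c_f,c_g)\ge40\lambda$.*

*Proof of Lemma 1.* Partners belong to different nodes of $H$, so every path from $c_f$ to $c_g$ meets a portal. Let $s_i$ and $s_j$ be its first and last portals, and write $f=(u,e)$.

Suppose the segment from $c_f$ to $s_i$ is not the direct route. Then it begins with the leg to $z_u$, of length at least $8\lambda$, and ends with another path of the construction, of length at least $18\lambda$. It is thus longer than $22\lambda$. In every case, the segment has length at least $20\lambda+v^f_i$. Likewise, the last segment has length at least $20\lambda+v^g_j$.

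If $i=j$, these bounds sum to $40\lambda$. If $i\ne j$, the middle segment has length at least $10\lambda$, and the total is at least $46\lambda$. □

**Lemma 2.** *If $U$ is independent in $H$, then some feasible set omits exactly $\tau N-|U|$ edges of $G$.*

*Proof of Lemma 2.* Select one incidence of each edge of $H$, choosing the incidence at $U$ whenever the edge meets $U$. Delete edges of $G$ as follows.

- For $u\in U$, consider every path of the construction that joins a portal to $z_u$ or to a node $c_{(u,e)}$. Delete its edge at the portal. This removes $(d_u-1)+(\tau-1)d_u=\tau d_u-1$ edges. It detaches a tree whose nodes are within $42\lambda$ of $z_u$.
- For each selected incidence $f$ not at $U$, delete the edge farthest from $c_f$ on each of its legs. This removes $\tau$ edges. It detaches a tree whose nodes are within $30\lambda$ of $c_f$.

In total, $\tau N-|U|$ edges are deleted. The detached trees have diameter at most $84\lambda\le D$.

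One component remains. It contains $c_f$ exactly when $f$ is not selected, and all direct routes of such a node are intact. In this component, nodes on whiskers are within $52\lambda$ of $s_\tau$, and all other nodes are within $44\lambda$. So two nodes are at distance at most $96\lambda\le D$, unless both lie on whiskers.

Two nodes on whiskers of the same $c_f$ are at distance at most $60\lambda$. If they lie on whiskers of $c_f$ and $c_g$ with $f\ne g$, then $f$ and $g$ are not partners. By (1), their distance is at most
$$60\lambda+40\lambda+\min_i(v^f_i+v^g_i)\le100\lambda-2.\qquad\square$$

**Lemma 3.** *Every feasible set omits at least $\tau N-\alpha(H)$ edges of $G$.*

*Proof of Lemma 3.* We may assume that the feasible set $J$ omits fewer than $M$ edges. Then all portals lie in one component $K$ of $(V,J)$, and every $c_f$ keeps an intact whisker.

Let $X$ be the set of incidences $f$ with $c_f\notin K$. If two partners were both outside $X$, Lemma 1 would give two whisker ends in $K$ at distance at least $100\lambda>D$. So $X$ contains an incidence of every edge of $H$.

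Let $k_u$ be the number of incidences of $X$ at $u$. Every path of the construction with exactly one end in $K$ contains an omitted edge. We count such paths among those built for $u$ and its incidences.

- If $z_u\in K$, there are at least $\tau k_u$ of them.
- If $z_u\notin K$, their number is at least
$$(d_u-1)+(\tau-1)k_u+(d_u-k_u)=\tau k_u-1+2(d_u-k_u).$$

Let $W=\{u:k_u=d_u\}$, and let $e(W)$ be the number of edges of $H[W]$. Summing over $u$ shows that at least $\tau|X|-|W|$ edges are omitted.

We have $|X|\ge N+e(W)$. Removing one end of each edge of $H[W]$ leaves an independent set, so $|W|-e(W)\le\alpha(H)$. Hence
$$\tau|X|-|W|\ge\tau N+\tau e(W)-|W|\ge\tau N-\alpha(H).\qquad\square$$

*Proof of Theorem 1.* Lemmas 2 and 3 give
$$\Phi_D(G)=|E|-\tau N+\alpha(H).$$
The construction takes polynomial time, and feasibility can be checked in polynomial time. This proves NP-completeness.

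For fixed $\tau$, we have $D^{\tau-1}=\Theta(N)$. An algorithm running in time $2^{o(D^{\tau-1})}n^{O(1)}$ would therefore compute $\alpha(H)$ in time $2^{o(N)}$. □

*Proof of Corollary 1.* Take $\tau=2$. The graph $G-s_1$ is a tree, so $G$ has treewidth two and is planar. Delete the two portals, then the node $z_u$ from each component containing one, and then likewise $c_f$. Only paths remain, so the pathwidth is at most $2+1+1+1=5$. □

### B.2 Fixed diameter

Fix $D\ge3$, so that $r\ge1$. Set $p=\lfloor (L-2r)/2\rfloor$ and $p'=\lceil (L-2r)/2\rceil$. Then
$$p+2r+p'=L,\qquad r\le p\le p',\qquad 2p'\le D.\tag{2}$$
The set $I=\{p,p+2,\dots,p+2r\}\subseteq[1,D]$ has $\beta$ elements.

Let $m$ be the least integer with $\beta^m\ge(rm+1)N$. Then $m=(1+o(1))\log_\beta N$. The vectors of $I^m$ have $rm+1$ possible sums. We can thus give the edges $e$ of $H$ distinct vectors $\gamma^e\in I^m$ that all have the same sum. Orient the edges of $H$ arbitrarily.

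**Definition 3** (Construction for fixed diameter)**.** *The graph $G$ is built in three steps.*

1. ***Core.*** *Create portals $s_1,\dots,s_m$, and a center $z_u$ for each $u\in V(H)$. For each edge $e=(u,u')$, create a left tip $x_e$ and a right tip $y_e$.*
   - *Join $x_e$ to $z_u$ by a path of length $p$, and to each $s_i$ by a path of length $\gamma^e_i$.*
   - *Join $y_e$ to $z_{u'}$ by a path of length $p'$, and to each $s_i$ by a path of length $L-\gamma^e_i$.*

   *Give left tips the parity of $0$, portals and centers the parity of $p$, and right tips the parity of $L$. This extends along the paths to a bipartition of the core.*

2. ***Intervals.*** *Give each left tip the interval $[0,2p]$, and each right tip the interval $[L-2p',L]$. For any other core node, the ends of its interval are the smallest and largest integers of its parity in $[1,D]$.*

3. ***Spine and tails.*** *Add a path $h_1,\dots,h_D$, called the spine. Join each core node with interval $[\mu-\rho,\mu+\rho]$ to $h_\mu$ by a path of length $\rho$, called its tail. The case $\rho=0$ occurs only for $D=3$ and the interval $[2,2]$. Such an exceptional node is instead made adjacent to $h_1$ and $h_3$.*

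Giving $h_j$ the parity of $j$ shows that $G$ is bipartite. Deleting the portals and the spine leaves a forest, so $G$ has treewidth at most $m+D+1$.

The *satellite* $A_u$ consists of $z_u$ and the paths from $z_u$ to its tips, tips included. It has diameter at most $2p'\le D$. The *body* $B$ consists of all nodes outside the satellites. No edge joins two different satellites. For $U\subseteq V(H)$, let $G_U$ be the subgraph induced by $B\cup\bigcup_{u\in U}A_u$.

An edge between a satellite and the body is a *link*. Let $Q$ be the largest number of links at one satellite. Give the links of each satellite positive integer weights with sum $Q$. Give every other edge the weight $Q|V(H)|+1$.

**Lemma 4.** *If $U$ is independent in $H$, then $G_U$ has diameter at most $D$.*

*Proof of Lemma 4.* We first deal with exceptional nodes. When $D=3$, every node is on the spine or adjacent to it. An exceptional node is within distance two of each spine node, hence within distance three of every node of $G_U$.

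For the other nodes, extend the intervals as follows. The spine node $h_\mu$ gets $[\mu,\mu]$. An interior node of a tail, $j$ steps from its end $h_\mu$, gets $[\mu-j,\mu+j]$.

Two nodes of $G_U$ with intervals $[\mu-\rho,\mu+\rho]$ and $[\mu'-\rho',\mu'+\rho']$, where $\mu\ge\mu'$, are joined in $G_U$ through the spine by a walk of length
$$\rho+(\mu-\mu')+\rho'=(\mu+\rho)-(\mu'-\rho').$$
All intervals lie in $[0,L]$. By (2), only those of left tips contain $0$, and only those of right tips contain $L$. So this length is at most $D$, unless the two nodes are a left tip $x_e$ and a right tip $y_{e'}$.

In that case $e\ne e'$, because $U$ is independent. The vectors $\gamma^e$ and $\gamma^{e'}$ are distinct and have the same sum, so $\gamma^e_i<\gamma^{e'}_i$ for some $i$. The route through $s_i$ lies in $G_U$ and has length $\gamma^e_i+L-\gamma^{e'}_i\le D$. □

**Lemma 5.** *For every edge $e=(u,u')$ of $H$, we have $\operatorname{dist}_G(x_e,y_e)\ge L$.*

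*Proof of Lemma 5.* It suffices to find $\varphi:V\to\mathbb R$ that changes by at most one along each edge, with $\varphi(x_e)=0$ and $\varphi(y_e)=L$.

Give all other left tips the value $2p$, and all other right tips the value $L-2p'$. Set $\varphi(s_i)=\gamma^e_i$ and $\varphi(z_{u'})=L-p'$. Give all other centers the value $p$. Thus portals and centers have values in $I$. We extend $\varphi$ along the core paths.

- On a path starting at $x_e$ or $y_e$, the end values differ by exactly the length of the path. Interpolate linearly.
- A path starting at another left tip has length at least $p$. Its end values differ by at most $p$, because $I\subseteq[p,3p]$.
- A path starting at another right tip has length at least $p'$. Its end values differ by at most $p'$, because $I\subseteq[L-3p',L-p']$.

In the last two cases, both end values lie in $[1,D]$, and their difference has the parity of the length. We can therefore use steps of $\pm1$ that stay in $[1,D]$, oscillating when necessary.

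Every core node now has a value of its own parity, and that value lies in its interval. Set $\varphi(h_j)=j$. The end values of each tail differ by at most its length, so we can interpolate linearly there too. Exceptional nodes have value $2$, which is compatible with their edges to $h_1$ and $h_3$. □

*Proof of Theorem 2.* We show that
$$\Phi_D(G)=w(E)-Q\,(|V(H)|-\alpha(H)).\tag{3}$$
Take a maximum independent set $U$, and delete the links of all satellites outside $U$. By Lemma 4, the remaining edges form a feasible set of the stated weight.

Conversely, an optimal feasible set $J$ loses weight at most $Q|V(H)|$, so it omits only links. The body is connected, by Lemma 4 with $U=\emptyset$. Let $U$ be the set of nodes whose satellite keeps a link in $J$. All these satellites lie in the component of the body, so $U$ is independent by Lemma 5. Each other satellite loses weight $Q$. This proves (3).

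The construction takes polynomial time, and the weights are polynomial in $n$. Finally,
$$(\beta-\varepsilon)^{m+D+1}=N^{\log_\beta(\beta-\varepsilon)+o(1)}=o(N).$$
An algorithm with the stated running time would thus compute $\alpha(H)$ in time $2^{o(N)}$. □

## C Appendix - Dynamic programming algorithms for bounded treewidth

### C.1 Exchanging partial solutions

We discard isolated nodes of $G$. Consider a partition $E=E_1\cup E_2$, and let $V_j$ be the set of ends of the edges in $E_j$. The *boundary* of $E_1$ is $S=V_1\cap V_2$.

A *pattern* is a metric $\delta$ on $S$ with values in $\{0,\dots,D,\infty\}$, such that a finite $\delta(i,j)$ is even exactly when $i$ and $j$ lie on the same side of $G$. Its *classes* are the maximal sets of nodes at finite mutual distance.

For $J_1\subseteq E_1$, let $J_1+\delta$ be the graph $(V_1,J_1)$ with an additional virtual edge of length $\delta(i,j)$ between any two nodes $i,j$ of the same class. We say that $J_1$ *fits* $\delta$ if the distances of $J_1+\delta$ on $S$ equal $\delta$, and every component of $J_1+\delta$ has diameter at most $D$. The same definitions apply to subsets of $E_2$.

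A *profile* on a class $C$ is a vector $a\in\{0,\dots,D\}^C$ such that, for all $i,j\in C$,
$$|a_i-a_j|\le\delta(i,j)\le a_i+a_j,\qquad a_i-a_j\equiv\delta(i,j)\pmod2.\tag{4}$$
If $J_1$ fits $\delta$, each node $x$ in the component of $C$ has a profile $a^x$, given by its distances to $C$ in $J_1+\delta$. Two profiles $a$ and $b$ *clash* if, for every $i\in C$, the sum $a_i+b_i$ is at least $L$ and has the parity of $L$.

**Definition 4** (Signature)**.** *Suppose that $J_1$ fits $\delta$. Its $\delta$-signature consists of:*

- *the distances between nodes of $S$ in $(V_1,J_1)$, with values above $D$ replaced by $\infty$;*
- *for each class $C$, the set $X_C$ of profiles that clash with $a^x$ for some node $x$ in the component of $C$.*

**Lemma 6.** *Let $J=J_1\cup J_2$ be feasible, with $J_j\subseteq E_j$, and let $\delta$ be its distance function on $S$. Then $J_1$ fits $\delta$. If $J_1'\subseteq E_1$ fits $\delta$ and has the same $\delta$-signature as $J_1$, then $J'=J_1'\cup J_2$ is feasible.*

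*Proof of Lemma 6.* Cutting a path at its nodes in $S$ gives pieces that each lie in $E_1$ or in $E_2$. This yields the following fact.

$(\ast)$ If $Y\subseteq E$ has distance function $\delta$ on $S$, then the distances of $(V,Y)$ on $V_j$ equal those of $(Y\cap E_j)+\delta$.

Indeed, each piece on the other side can be replaced by a virtual edge that is no longer. Conversely, each virtual edge can be replaced by a path of $Y$ of the same length. Applying $(\ast)$ to $J$ shows that $J_1$ and $J_2$ fit $\delta$.

Next, $J'$ also has distance function $\delta$ on $S$. Its distances are at least $\delta$ by the triangle inequality, since $J_1'$ and $J_2$ both fit $\delta$. For the reverse inequality, take a shortest path of $J$ between two nodes of one class. It has length at most $D$. By the first part of the signature, each of its pieces in $J_1$ can be replaced by a path of $J_1'$ that is no longer.

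So $(\ast)$ applies to $J'$. Two nodes that are connected in $J'$ and lie in the same $V_j$ are at distance at most $D$. Moreover, the nodes of $V_2$ have the same profiles in $J$ and in $J'$.

Suppose that $J'$ is not feasible. Then it has two nodes at distance exactly $L$, which must be some $x'\in V_1$ and $y\in V_2$. Their component contains a class $C$. Let $a$ and $b$ be their profiles on $C$. Every path between them meets $C$, so $\min_i(a_i+b_i)=L$. By (4), all these sums have the same parity. Hence $a$ and $b$ clash, and $b\in X_C$.

Since the signatures agree, $b$ also clashes with the profile in $J_1+\delta$ of some $x\in V_1$. The nodes $x$ and $y$ are then connected in $J$, at distance $\min_i(a^x_i+b_i)\ge L$. This contradicts the feasibility of $J$. □

### C.2 Counting signatures

Fix a pattern $\delta$ and a class $C$ with $s$ nodes.

**Lemma 7.** *The number of possible sets $X_C$ is at most $(D+2)^2$ if $s=1$, and at most $16^{L^{s-1}}$ if $s\ge2$.*

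*Proof of Lemma 7.* By (4), a profile has one of two types modulo 2. For each type, consider the down-set of $\{0,\dots,D\}^C$ generated by the profiles $a^x$ of that type. A profile $b$ lies in $X_C$ exactly when the vector $(L-b_i)_{i\in C}$ belongs to the down-set of that vector's type. So the two down-sets determine $X_C$.

For $s=1$, there are $D+2$ down-sets. For $s\ge2$, slice the grid into $L^{s-2}$ planes. In each plane, a down-set is described by a monotone lattice path, which leaves $\binom{2L}{L}\le4^L$ choices. There are thus at most $4^{L^{s-1}}$ down-sets. □

**Lemma 8.** *For every $D\ge3$ and $\varepsilon>0$, there is a constant $K$ such that the number of possible sets $X_C$ is at most $2^{K(\beta+\varepsilon)^s}$.*

*Proof of Lemma 8.* We construct $\Theta\subseteq\mathbb Z^C$, of size at most $K(\beta+\varepsilon)^s$, such that every clashing pair $a,b$ admits $\theta\in\Theta$ with
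$$L-b_i\le\theta_i\le a_i\quad\text{and}\quad\theta_i\equiv a_i\pmod2\qquad\text{for all }i\in C.\tag{5}$$
This is enough. Indeed, mark $\theta\in\Theta$ if some profile $a^x$ is at least $\theta$ and congruent to $\theta$ modulo 2 in every coordinate. Then $b\in X_C$ exactly when some marked $\theta$ satisfies $\theta_i\ge L-b_i$ and $\theta_i\equiv L-b_i\pmod 2$ for all $i$. So the marked subset determines $X_C$.

Choose $\ell\ge3$ such that $2\ell^2L^2\beta^\ell\le(\beta+\varepsilon)^\ell$. Distances between distinct nodes of $C$ take at most $D$ values. By Ramsey's theorem, there is $s_0=s_0(D,\ell)$ such that any $s_0$ nodes of $C$ include $\ell$ nodes at equal mutual distances. Partition $C$ into such *blocks* of size $\ell$, and fewer than $s_0$ remaining nodes.

Let $a$ and $b$ clash. On the remaining nodes, put $\theta_i=a_i$. Now consider a block. Two of its nodes lie on the same side of $G$, so its common distance is an even number $2j$. By (4), the entries of $a$ on the block have the same parity and differ by at most $2j$, and at most one of them is smaller than $j$. The same holds for $b$.

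*Case $j\le r$.* Put $\theta=a$ on the block. There are at most $L$ choices for the smallest entry, and then $j+1\le\beta$ choices for each entry. This gives at most $L\beta^\ell$ possibilities.

*Case $j>r$.* Here $j>L/4$. Choose two coordinates of the block that include all those where $a_i<j$ or $b_i<j$, and put $\theta_i=a_i$ on them. Let $\kappa$ be the largest integer at most $L-j$ that has the parity of $a$ on the block. On the other coordinates, put $\theta_i=\min(a_i,\kappa)$.

At such a coordinate, $L-b_i$ is at most $L-j$ and has the parity of $a_i$. Hence $L-b_i\le\kappa$, and (5) holds. Moreover, $\theta_i$ is either $\kappa$ or an integer of the same parity in $[j,\kappa]$. Since
$$\frac{\kappa-j}{2}\le\frac{L-2j}{2}<\frac L4,$$
there are at most $r+1=\beta$ such values. Accounting for the parity, the two chosen coordinates and their values, we get at most $2\ell^2L^2\beta^\ell$ possibilities.

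In both cases, a block contributes at most $(\beta+\varepsilon)^\ell$ possibilities. The set $\Theta$ of all vectors so obtained has size at most $L^{s_0}(\beta+\varepsilon)^s$. □

### C.3 The algorithm

Consider boundaries of at most $\tau$ nodes. Let $Z$ be an upper bound, valid for every pattern, on the number of possible tuples $(X_C)_C$. Put $R=(D+2)^{2\tau^2}Z$. For each boundary, there are then at most $R$ pairs formed by a pattern and a signature.

**Lemma 9.** *Given a tree decomposition of width at most $\tau$, the value $\Phi_D(G)$ can be computed in time $R^{O(\tau)}n^{O(1)}$.*

*Proof of Lemma 9.* Say that a list of subsets of $E_1$ *represents* $E_1$ if, for every feasible $J$, it has a member $J_1'$ such that $J_1'\cup(J\setminus E_1)$ is feasible and $w(J_1')\ge w(J\cap E_1)$. The list of all subsets of $E_1$ has this property. We use two operations.

- **Merge.** If two lists represent disjoint edge sets, the pairwise unions of their members represent the union. To see this, perform the two replacements in turn.
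- **Prune.** Suppose that $E_1$ has a boundary of at most $\tau$ nodes. For each pattern $\delta$ and each signature, keep only one heaviest member that fits $\delta$ with that signature. By Lemma 6, the list still represents $E_1$, and it now has at most $R$ members. The time is polynomial in $R$, $n$ and the former size of the list.

Contract the decomposition until no bag is contained in an adjacent bag. There are then at most $n$ bags, and adjacent bags share at most $\tau$ nodes. Root the decomposition, and assign each edge of $G$ to one bag containing both its ends. For a bag $B$, let $E_B$ be the set of edges assigned to its subtree. The boundary of $E_B$ lies in the intersection of $B$ with its parent, and is empty at the root.

We compute a pruned list representing $E_B$ from the leaves upward. Each child of $B$ misses some node $v\in B$. Group the children according to one such node, which gives at most $\tau+1$ groups.

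Within the group of $v$, merge the lists one at a time and prune after each merge. This is allowed because the boundary stays inside $B\setminus\{v\}$. Then merge the lists of all groups with the list of all subsets of the edges assigned to $B$. The result has at most $R^{\tau+1}2^{O(\tau^2)}$ members, and we prune it.

At the root, the list represents $E$. Its heaviest feasible member therefore has weight $\Phi_D(G)$. □

*Proof of Theorem 3.* A decomposition of width at most $\tau$ can be found in time $2^{O(\tau^3)}n$ [2]. The sizes of the classes of a pattern sum to at most $\tau$. Since $L\ge2$, we have $\sum_C L^{|C|-1}\le L^{\tau-1}$. By Lemma 7, we may take
$$Z=(D+2)^{2\tau}\,16^{L^{\tau-1}}.$$
For $\tau\ge2$, both $\tau^3$ and $\tau^2\log(D+2)$ are $O(L^{\tau-1})$. Thus $R=2^{O(L^{\tau-1})}$, and Lemma 9 gives the result. □

*Proof of Theorem 4.* Compute the decomposition as above. A pattern has at most $\tau$ classes. By Lemma 8 applied with $\varepsilon/2$, we may take $Z=2^{\tau K(\beta+\varepsilon/2)^\tau}$. For fixed $D$ and $\varepsilon$, Lemma 9 gives the running time
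$$2^{O(\tau^2(\beta+\varepsilon/2)^\tau)}\,n^{O(1)}.$$
This is $O(2^{(\beta+\varepsilon)^\tau})\,n^{O(1)}$, because $\tau^2(\beta+\varepsilon/2)^\tau=o((\beta+\varepsilon)^\tau)$. □
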